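# A Classification of Dictionaries for Approximate Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

Gribonval and Nielsen asked for which dictionaries in a real Hilbert space the approximate weak greedy algorithm converges whenever its weakness parameters $t_m\in[0,1]$ and relative errors $\varepsilon_m\in[-1,1]$ satisfy $\sum t_m^2(1-\varepsilon_m^2)=\infty$. We answer this question. The condition is sufficient if and only if every irreducible component of the dictionary is either norming or, in a suitable orthonormal basis, contained in the normalized root system $\{\pm e_i\}\cup\{(\pm e_i\pm e_k)/\sqrt2\}$. In particular, it is not sufficient for all tight frames.

If the errors are required to stay bounded away from $1$, the class of dictionaries is strictly larger. We prove that it coincides with the class for the algorithm without errors, and we characterize it by means of invariant convex sets. Even this class contains no continuous wavelet dictionary, and a dictionary parametrized analytically by a connected open set belongs to it only if it is norming.

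*Key Words:* weak greedy algorithm, matching pursuit, dictionary, tight frame, reflection group, root system, products of projections

## 1. INTRODUCTION

Let $\mathcal H\neq\{0\}$ be a real separable Hilbert space. A *dictionary* is a set $\mathcal D$ of unit vectors, called atoms, whose span is dense. We write
$$\|f\|_{\mathcal D}=\sup_{g\in\mathcal D}|\langle f,g\rangle|,\qquad S_{g,\varepsilon}f=f-(1+\varepsilon)\langle f,g\rangle g .$$
For $|\varepsilon|\le1$ the operator $S_{g,\varepsilon}$ is a linear contraction. Two special cases are the projection $P_g=S_{g,0}$ and the reflection $R_g=S_{g,1}$.

Matching Pursuit [Jo87, MZ93] repeatedly applies $P_g$ to the residual, with an atom $g$ that is best correlated to it. The weak greedy algorithm (WGA) [Tem00] accepts a suboptimal atom. Gribonval and Nielsen [GN01] also allowed an inexact coefficient, which gives the following procedure.

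**Approximate Weak Greedy Algorithm (AWGA).** Fix $\{t_m\}\subset[0,1]$ and $\{\varepsilon_m\}\subset[-1,1]$. Starting from $f_0\in\mathcal H$, for $m\ge1$:

1. choose $g_m\in\mathcal D$ with $|\langle f_{m-1},g_m\rangle|\ge t_m\|f_{m-1}\|_{\mathcal D}$;
2. set $f_m=S_{g_m,\varepsilon_m}f_{m-1}$.

A sequence $\{f_m\}$ obtained in this way is a *realization*. We say that it converges if $\|f_m\|\to0$. The WGA is the case $\varepsilon_m\equiv0$.

*Remark 1.1.* Every realization satisfies
$$\|f_{m-1}\|^2-\|f_m\|^2=(1-\varepsilon_m^2)\langle f_{m-1},g_m\rangle^2. \tag{1}$$
Summing over $m$ shows, as in [GN01, Lemma 2.1], that the condition
$$\sum_{m=1}^\infty t_m^2(1-\varepsilon_m^2)=\infty \tag{2}$$
implies
$$\liminf_{m\to\infty}\|f_m\|_{\mathcal D}=0. \tag{3}$$

Condition (2) does not imply convergence for every dictionary. For the WGA, the sequences $\{t_m\}$ that work for all dictionaries were studied in [LT01] and determined by Temlyakov [Tem02]. Novikov [Nov26] recently put this criterion in closed form. Conditions for the algorithm with errors were given in [GN01] and by Galatenko and Livshits [GL05].

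Less is known about individual dictionaries. Gribonval and Nielsen proved that (2) is sufficient, and sharp, for dictionaries that split into mutually orthogonal finite-dimensional pieces [GN01, Theorem 3.1]. They ended their paper with the problem of characterizing all dictionaries for which (2) is sufficient, and conjectured that tight frames have this property. For summable coefficient sequences, orthonormal bases and their extensions by one vector are treated in [ST26] and [Or22]. We are not aware of an earlier characterization.

We call $\varepsilon=\{\varepsilon_m\}\subset[-1,1]$ an *error sequence* if $\sum(1-\varepsilon_m^2)=\infty$. Otherwise (2) cannot hold. A dictionary is *$\varepsilon$-admissible* if, with these errors, every realization converges whenever $\{t_m\}$ satisfies (2). It is *admissible* if it is $\varepsilon$-admissible for every error sequence, and *WGA-admissible* if it is $\varepsilon$-admissible for $\varepsilon_m\equiv0$. The problem in [GN01] is to describe the admissible dictionaries.

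Section 2 solves this problem. Two mechanisms produce convergence: a norm inequality, and the invariance of $\ell^1$ under the reflections of a root system. We show that there is no other. Section 3 shows that the WGA-admissible dictionaries are exactly those that are $\varepsilon$-admissible for all error sequences with $\limsup\varepsilon_m<1$, and gives a geometric criterion for this property. In Section 4 we apply the criterion to continuously parametrized dictionaries, with no smoothness assumption on the parametrization.

## 2. CONVERGENCE OF AWGA WITH ARBITRARY ERRORS

Call a set of atoms *irreducible* if any two of them can be joined by a finite chain in the set whose consecutive members are not orthogonal. The maximal irreducible subsets $\mathcal D_j$ of $\mathcal D$ are its *components*. Their closed spans $\mathcal H_j$ form an orthogonal decomposition of $\mathcal H$.

We say that $\mathcal D$ is *norming on* a subspace $E$ if $\|f\|_{\mathcal D}\ge c\|f\|$ for some $c>0$ and all $f\in E$. This always holds if $\dim E<\infty$. The role of the case $E=\mathcal H$ for rates of convergence is discussed in [BK20]. A component $\mathcal D_j$ is *norming* if $\mathcal D$ is norming on $\mathcal H_j$. It is *of root type* if, for some orthonormal basis $\{e_i\}$ of $\mathcal H_j$, it is contained in
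$$\mathcal B=\{\pm e_i\}\cup\{(\pm e_i\pm e_k)/\sqrt2:\ i\ne k\}.$$
Inner products of elements of $\mathcal B$ lie in $\{0,\pm\frac12,\pm\frac1{\sqrt2},\pm1\}$.

**THEOREM 2.1.** *For any dictionary $\mathcal D$ the following are equivalent.*

(a) *$\mathcal D$ is admissible.*

(b) *$\mathcal D$ is $\varepsilon$-admissible for at least one error sequence with $\varepsilon_m\to1$.*

(c) *Every component of $\mathcal D$ is norming or of root type.*

*If $\mathcal D$ contains a weakly null sequence, then $\varepsilon_m\to1$ may be replaced in* (b) *by $\limsup\varepsilon_m=1$.*

The implication (a)$\Rightarrow$(b) follows by taking $\varepsilon_m=1-1/m$. We prove the other two in turn.

### 2.1. Sufficiency

**LEMMA 2.1.** *Let $\mathcal E\subset\mathcal B$ be irreducible, and suppose that the union $I$ of the supports of its elements is infinite. Then for all $h\in\ell^2(I)$ and $N\ge1$,*
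$$\|h\|_\infty\le N^{-1/2}\|h\|+\sqrt2\,N\|h\|_{\mathcal E}. \tag{4}$$
*In particular, $\mathcal E$ has dense span in $\ell^2(I)$.*

*Proof.* Join $i,k\in I$ by an edge if some element of $\mathcal E$ has support $\{i,k\}$. Non-orthogonal atoms have overlapping supports, so this graph is connected. Along an edge we have $\big||h_i|-|h_k|\big|\le\sqrt2\|h\|_{\mathcal E}$. Each vertex belongs to a connected set of $N$ vertices, and at one of these $|h_k|\le N^{-1/2}\|h\|$. This gives (4). If $h\perp\mathcal E$, letting $N\to\infty$ gives $h=0$. ∎

*Proof of Theorem 2.1,* (c)$\Rightarrow$(a). Consider a realization satisfying (2). By (3) there is a subsequence with $\|f_{m_k}\|_{\mathcal D}\to0$. Let $Q_j$ be the orthogonal projection onto $\mathcal H_j$. It commutes with every $S_{g,\varepsilon}$, so $\|Q_jf_m\|$ is nonincreasing in $m$. By dominated convergence it suffices to prove, for each $j$, that $h^k=Q_jf_{m_k}$ tends to zero. We know that $\|h^k\|_{\mathcal D_j}\to0$, which settles the case of a norming component.

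Otherwise $\mathcal D_j$ is of root type and $\dim\mathcal H_j=\infty$. Then (4) gives $\|h^k\|_\infty\to0$. For $g\in\mathcal B$ the reflection $R_g$ is a signed permutation of the coordinates, and
$$S_{g,\varepsilon}=\tfrac{1-\varepsilon}2\,\mathrm{Id}+\tfrac{1+\varepsilon}2\,R_g .$$
Thus $h^k=A_kQ_jf_0$, where $A_k$ is a contraction on both $\ell^1$ and $\ell^2$. Given $\eta>0$, write $Q_jf_0=f'+f''$ with $f'\in\ell^1$ and $\|f''\|\le\eta$. Then
$$\|h^k\|^2=\langle h^k,A_kf'\rangle+\langle h^k,A_kf''\rangle\le\|h^k\|_\infty\|f'\|_1+\eta\|f_0\|.$$
Let $k\to\infty$ and then $\eta\to0$. ∎

### 2.2. Necessity

We first describe a general construction of divergent realizations. Chaining transfers that lose little norm is an idea used in [LT01], and for products of projections in [Pa12, KM14]. Here we must also meet (2) with errors that are prescribed in advance.

Fix an error sequence. A *block starting at time $n$* is a product $S_{g_N,\varepsilon_N}\cdots S_{g_{n+1},\varepsilon_{n+1}}$ with atoms $g_m\in\mathcal D$. We say that $v$ is *$\eta$-reachable* from $u$ if, for every sufficiently large $n$, some block $A$ starting at time $n$ satisfies $\|Au-v\|\le\eta$.

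If all atoms of a block equal $g$, we say that it *dwells on $g$*. In that case
$$Au=P_gu+\pi\langle u,g\rangle g,\qquad \pi=\prod_{m=n+1}^N(-\varepsilon_m),\qquad \|Au-u\|\le2|\langle u,g\rangle|. \tag{5}$$
Since $\pi^2\le\exp\big(-\sum_{m=n+1}^N(1-\varepsilon_m^2)\big)$, we have $\pi\to0$ as $N\to\infty$.

**LEMMA 2.2.** *Let $u_1,u_2,\dots$ be unit vectors such that $u_{k+1}$ is $\eta_k$-reachable from $u_k$ and $\sum_k(\eta_k+2\|u_k\|_{\mathcal D})<\infty$. Then $\mathcal D$ is not $\varepsilon$-admissible.*

*Proof.* Discarding initial terms, we may assume that the sum is at most $1/2$. We put $f_0=u_1$ and choose atoms in stages, so that the residual $f$ at the beginning of stage $k$ satisfies
$$\|f-u_k\|\le\sum_{j<k}(\eta_j+2\|u_j\|_{\mathcal D})\le\tfrac12. \tag{6}$$
Choose $g\in\mathcal D$ with $\alpha=|\langle f,g\rangle|\ge\frac12\|f\|_{\mathcal D}>0$. Apply a block $A$ that dwells on $g$. Make it so long that $\pi^2\le1/2$ and that it can be followed by a block $A'$ with $\|A'u_k-u_{k+1}\|\le\eta_k$. Then apply $A'$. Since blocks are linear contractions,
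$$\|A'Af-u_{k+1}\|\le\|f-u_k\|+\|Au_k-u_k\|+\eta_k,$$
and (5) gives (6) for the next stage.

By (6) and monotonicity of the norms, $\|f_m\|\ge1/2$ for all $m$. The sequence is a realization with $t_m=|\langle f_{m-1},g_m\rangle|/\|f_{m-1}\|_{\mathcal D}$. During the block $A$ we have $\|f_{m-1}\|_{\mathcal D}\le\|f\|_{\mathcal D}+2\alpha\le4\alpha$. By (1), these steps contribute at least
$$\frac{\|f\|^2-\|Af\|^2}{16\alpha^2}=\frac{1-\pi^2}{16}\ge\frac1{32}$$
to the series (2). There are infinitely many stages, so (2) holds. ∎

We use two classical results about a group $G$ that is generated by orthogonal reflections and acts irreducibly on $\mathbb R^n$.

* (Eaton and Perlman [EP77].) If $G$ is infinite, it is dense in $O(n)$.
* (Coxeter [Cox34]; see [Hum90, Chapter 2].) If $G$ is finite and $n\ge9$, it is of type $A_n$, $B_n$ or $D_n$. In particular, some linear isometry of $\mathbb R^n$ into $\ell^2$ maps the unit normals of all its reflections into $\mathcal B$.

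The passage to infinite rank in the next lemma parallels the classification of locally finite root systems [LN04].

**LEMMA 2.3.** *Let $\mathcal D_j$ be a component with $\dim\mathcal H_j=\infty$ that is not of root type. For any unit vectors $u,v\in\mathcal H_j$ and any $\eta>0$ there is a finite product $U$ of reflections $R_g$, $g\in\mathcal D_j$, with $\|Uu-v\|<\eta$.*

*Proof.* Every finite subset of $\mathcal D_j$ lies in a finite irreducible set $F\subset\mathcal D_j$ with $\dim\operatorname{span}F\ge9$. Let $G(F)$ be the group generated by the $R_g$, $g\in F$. A subspace invariant under $R_g$ either contains $g$ or is orthogonal to it. Hence $G(F)$ acts irreducibly on $\operatorname{span}F$, and it fixes the orthogonal complement pointwise.

Suppose that all these groups are finite. Then every finite subset of $\mathcal D_j$ can be mapped into $\mathcal B\subset\ell^2(\mathbb N)$ with its inner products preserved. In particular $\mathcal D_j$ is uniformly separated, hence countable, say $\mathcal D_j=\{g_1,g_2,\dots\}$.

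Consider those maps of $\{g_1,\dots,g_n\}$ into $\mathcal B$ that preserve inner products and send each $g_k$ to a vector supported in $\{1,\dots,2k\}$. Such maps exist, because we can number the coordinates in order of first appearance. There are finitely many for each $n$, and restriction preserves the conditions. König's lemma gives such a map on all of $\mathcal D_j$. By Lemma 2.1 it extends to a linear isometry of $\mathcal H_j$ onto some $\ell^2(I)$. Thus $\mathcal D_j$ is of root type, a contradiction.

Therefore some $G(F_0)$ is infinite, and so is $G(F)$ for every finite irreducible $F\supset F_0$. Choose such an $F$ whose span contains unit vectors within $\eta/3$ of $u$ and of $v$. The Eaton–Perlman theorem now gives $U$. ∎

*Proof of Theorem 2.1,* (b)$\Rightarrow$(c). Let $\mathcal D_j$ be neither norming nor of root type. Then $\dim\mathcal H_j=\infty$, and there are unit vectors $u_k\in\mathcal H_j$ with $\|u_k\|_{\mathcal D}\le2^{-k}$. By Lemmas 2.2 and 2.3, it suffices to show that $Uu$ is $\eta$-reachable from $u$ for every unit vector $u$, every finite product $U$ of reflections in atoms, and every $\eta>0$.

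If $\varepsilon_m\to1$, this follows from $\|S_{g,\varepsilon_m}-R_g\|=1-\varepsilon_m\to0$.

Suppose instead that $\limsup\varepsilon_m=1$ and that $\mathcal D$ contains a weakly null sequence. Given a unit vector $w$, an atom $g$, a time $n$ and $\delta>0$, choose an atom $g'$ with $|\langle w,g'\rangle|\le\delta$ and a step $m>n$ with $\varepsilon_m\ge1-\delta$. Dwell on $g'$ until step $m-1$, and use $g$ at step $m$. By (5), this block maps $w$ to within $3\delta$ of $R_gw$. Concatenating such blocks, one for each factor of $U$, completes the proof. ∎

### 2.3. Frames

Call $\mathcal D$ *proper* if $\{g\in\mathcal D:|\langle f,g\rangle|\ge\eta\}$ is relatively compact for all $f\in\mathcal H$ and $\eta>0$. Compact dictionaries are proper. So are frames, for which these sets are finite.

**LEMMA 2.4.** *A proper dictionary is not norming on any infinite-dimensional subspace $E$.*

*Proof.* An orthonormal sequence in $E$, regarded as a sequence of functionals, tends to zero uniformly on compact sets. We can therefore select from it $h_1,\dots,h_N$ such that the sets $\{g\in\mathcal D:|\langle h_k,g\rangle|\ge1/N\}$ are disjoint. The unit vector $h=N^{-1/2}\sum h_k$ satisfies $\|h\|_{\mathcal D}\le2N^{-1/2}$. ∎

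In a frame, every sequence of distinct atoms is weakly null. Theorem 2.1 thus has the following consequence.

**COROLLARY 2.1.** *Let $\mathcal D$ be a frame of unit vectors in an infinite-dimensional space, and let $\varepsilon$ be an error sequence with $\limsup\varepsilon_m=1$. Then $\mathcal D$ is $\varepsilon$-admissible if and only if each component with infinite-dimensional span is of root type.*

*Remark 2.1.* Suppose that no two atoms of such a frame have inner product $\pm\frac12$ or $\pm\frac1{\sqrt2}$. Then it is admissible if and only if all components have finite-dimensional span. For these frames the hypothesis of [GN01, Theorem 3.1] is therefore necessary.

**EXAMPLE 2.1.** For $0<\theta<\pi/2$, let $\mathcal D_\theta\subset\ell^2(\mathbb Z)$ consist of the vectors
$$\phi_i=\cos\theta\,e_i+\sin\theta\,e_{i+1},\qquad \psi_i=-\sin\theta\,e_i+\cos\theta\,e_{i+1},\qquad i\in\mathbb Z.$$
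The even and the odd indices each give an orthonormal basis, so $\mathcal D_\theta$ is a tight frame with bound $2$. It is irreducible, and $\langle\phi_i,\phi_{i+1}\rangle=\frac12\sin2\theta$. Hence it is admissible if and only if $\theta=\pi/4$.

The other angles disprove the tight frame conjecture of [GN01], using errors that approach $1$. The angle $\pi/4$, which gives the one-level undecimated Haar frame, is an admissible dictionary not covered by [GN01, Theorem 3.1].

## 3. AWGA WITH ERRORS BOUNDED AWAY FROM ONE

When $\limsup\varepsilon_m<1$, the late steps are no longer close to reflections. One might expect a scale of classes depending on the size of the errors. We show that there is only one. For finitely many subspaces under a regularity hypothesis, convergence of relaxed projections throughout this range is known; see [GT19] and the references there. No hypothesis on the dictionary is needed below.

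Call $K\subset\mathcal H$ *solid* if it is closed and convex, contains $0$, and satisfies $P_gK\subset K$ for all $g\in\mathcal D$. Define
$$\Delta(u,v)=\sup_{K\text{ solid}}\big|\operatorname{dist}(u,K)-\operatorname{dist}(v,K)\big|.$$
This is a pseudometric with $\Delta(u,v)\le\|u-v\|$. Dilates of solid sets are solid, so $\Delta(cu,cv)=c\Delta(u,v)$ for $c>0$.

**THEOREM 3.1.** *For any dictionary $\mathcal D$ the following are equivalent.*

(a) *$\mathcal D$ is $\varepsilon$-admissible for every error sequence with $\limsup\varepsilon_m<1$.*

(b) *$\mathcal D$ is WGA-admissible.*

(c) *$\mathcal D$ is $\varepsilon$-admissible for at least one error sequence.*

(d) *There is no $\Delta$-Cauchy sequence of unit vectors $u_k$ with $\|u_k\|_{\mathcal D}\to0$.*

For a solid set $K$, put $\Phi=\frac12\operatorname{dist}(\cdot,K)^2$. It is standard that $\Phi$ is differentiable and that its gradient $T$, the identity minus the metric projection onto $K$, is $1$-Lipschitz [BC17].

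**LEMMA 3.1.** *For all $u\in\mathcal H$ and $g\in\mathcal D$,*
$$|\langle Tu,g\rangle|\le|\langle u,g\rangle|. \tag{7}$$

*Proof.* Since $P_g$ is a contraction that preserves $K$, the minimum of $\Phi$ on the line $u+\mathbb Rg$ is attained at $P_gu$. So $\langle TP_gu,g\rangle=0$, and $|\langle Tu,g\rangle|\le\|Tu-TP_gu\|\le|\langle u,g\rangle|$. ∎

*Proof of Theorem 3.1.* The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are trivial.

(c)$\Rightarrow$(d). Suppose that a sequence as in (d) exists, and fix any error sequence. Passing to a subsequence, assume $\|u_k\|_{\mathcal D}\le2^{-k}$ and $\Delta(u_k,u_{k+1})<4^{-k}$.

Let $K$ be the closed convex hull of $0$ and all vectors $Wu_k$, where $W$ runs over the finite products of projections $P_g$, including the empty product. This set is solid and contains $u_k$, so $\operatorname{dist}(u_{k+1},K)<4^{-k}$. The functional $\langle\cdot,u_{k+1}\rangle$ therefore exceeds $1-4^{-k}$ somewhere on $K$, and hence at some $Wu_k$. It follows that $\|Wu_k-u_{k+1}\|^2<2\cdot4^{-k}$.

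By (5), each $P_g$ is a norm limit of blocks starting at any given time. Thus $u_{k+1}$ is $2^{1-k}$-reachable from $u_k$, and Lemma 2.2 shows that $\mathcal D$ is not $\varepsilon$-admissible.

(d)$\Rightarrow$(a). Consider a realization satisfying (2), with $\varepsilon_m\le1-\delta$ for $m>m_0$, where $0<\delta\le1$. Let $K$ be solid, let $m>m_0$, and put $c_m=\langle f_{m-1},g_m\rangle$. The line $s\mapsto P_{g_m}f_{m-1}+sc_mg_m$ passes through $f_{m-1}$ at $s=1$ and through $f_m$ at $s=-\varepsilon_m$. By (7),
$$|\Phi(f_{m-1})-\Phi(f_m)|\le c_m^2\int_{-\varepsilon_m}^1|s|\,ds\le\delta^{-1}(1-\varepsilon_m^2)c_m^2.$$
Indeed, the integral equals $(1-\varepsilon_m^2)/2$ if $\varepsilon_m\le0$. If $\varepsilon_m>0$, it is at most $1$, while $1-\varepsilon_m^2\ge\delta$.

Sum over $m$, use (1), and recall that $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. Taking the supremum over $K$ gives
$$\Delta(f_n,f_N)^2\le\frac2\delta\big(\|f_n\|^2-\|f_N\|^2\big),\qquad m_0\le n\le N.$$
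So $\{f_m\}$ is $\Delta$-Cauchy. If $\lim\|f_m\|>0$, then $\{f_m/\|f_m\|\}$ is also $\Delta$-Cauchy, and by (3) a subsequence of it contradicts (d). ∎

*Remark 3.1.* In the floating point model of [GN01, Section 4], one has $\varepsilon_m\le(C_m-1)^{-1}$, where $C_m>2$ is a threshold parameter. High-resolution pursuit has $\varepsilon_m\le0$. Provided $\inf C_m>2$, Theorem 3.1 shows that these implementations converge under (2) in every dictionary where the exact algorithm does.

To see that the class in Theorem 3.1 is strictly larger than the class in Theorem 2.1, we use a diagonal dominance argument in the spirit of [CM69].

**PROPOSITION 3.1.** *If $\mu=\sup_{g\in\mathcal D}\sum_{g'\ne g}|\langle g,g'\rangle|<1$, then $\mathcal D$ is WGA-admissible.*

*Proof.* Fix a realization of the WGA and $n<N$. For $n\le p\le N$ write $f_p=f_n-\sum_gx_g(p)g$, where $x_g(p)$ is the sum of the coefficients of $g$ used in steps $n+1,\dots,p$. Put $d_g=\max_px_g(p)-\min_px_g(p)$. Let $c_g$ be the modulus of the first coefficient of $g$ used in steps $n+1,\dots,N$, or zero if there is none.

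If steps $p$ and $q$ both use $g$, then $\langle f_p-f_q,g\rangle=0$. Hence $|x_g(p)-x_g(q)|\le\sum_{g'\ne g}|\langle g,g'\rangle|d_{g'}$. The only other value taken by $x_g$ is its initial value $0$, so
$$d_g\le c_g+\sum_{g'\ne g}|\langle g,g'\rangle|d_{g'}.$$
Schur's test gives $\|d\|_2\le(1-\mu)^{-1}\|c\|_2$, and then, with (1),
$$\|f_N-f_n\|^2\le(1+\mu)\|d\|_2^2\le\frac{1+\mu}{(1-\mu)^2}\big(\|f_n\|^2-\|f_N\|^2\big).$$
Thus $f_m$ has a norm limit. Under (2), the limit is zero by (3). ∎

**EXAMPLE 3.1.** The vectors $(2e_i+e_{i+1})/\sqrt5$, $i\in\mathbb Z$, form an irreducible Riesz basis of $\ell^2(\mathbb Z)$. Neighbours have inner product $2/5$, so $\mu=4/5$ and the basis is not of root type. By Proposition 3.1, Theorem 3.1 and Corollary 2.1, it is $\varepsilon$-admissible for an error sequence $\varepsilon$ if and only if $\limsup\varepsilon_m<1$.

## 4. AWGA IN CONTINUOUS DICTIONARIES

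Many dictionaries used in practice depend on continuous parameters. For these, criterion (d) yields divergence even with exact coefficients.

**THEOREM 4.1.** *Let $\Omega\subset\mathbb R^d$ be nonempty and open, and let $\gamma:\Omega\to\mathcal D$ be norm continuous. Suppose that there is no open ball $U\subset\Omega$ for which $\mathcal D$ is norming on $\operatorname{span}\gamma(U)$. Then $\mathcal D$ is not $\varepsilon$-admissible for any error sequence. In particular, the WGA has a divergent realization with $\sum t_m^2=\infty$.*

Fix a solid set $K$, with $\Phi$ and $T$ as in Section 3. By (7), $T$ preserves every hyperplane $g^\perp$, $g\in\mathcal D$. We will show that when the atoms vary continuously, this forces $\Phi$ to be almost constant along certain circles.

### 4.1. A Local Estimate

For unit vectors $z\ne\pm g$, let
$$a(z,g)=\frac{z-\langle z,g\rangle g}{1-\langle z,g\rangle^2}.$$
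This vector is orthogonal to $g$, has inner product $1$ with $z$, and has norm $(1-\langle z,g\rangle^2)^{-1/2}$.

**LEMMA 4.1.** *Let $\kappa>0$ and $0<\eta\le1$. For $i=1,2$, let $\Gamma_i\subset\mathcal D$ be a connected set of diameter at most $\eta$ containing $g_i$ and $g_i'$. Assume $\kappa\le\langle g_1,g_2\rangle\le1-\kappa$. Let $u\perp g_1,g_2$, and suppose that $x=\langle u,g_1'\rangle$ and $y=\langle u,g_2'\rangle$ satisfy $|x|=|y|=r>0$. Then, with $\lambda=\langle Tu,g_2'\rangle/y$ and $a=a(g_1,g_2)$,*
$$\|T(u-xa)-Tu+\lambda xa\|\le C\sqrt\eta\,r,$$
*where $C$ depends only on $\kappa$.*

*Proof.* All implied constants depend only on $\kappa$. Put $\rho=\langle g_1,g_2\rangle$, $b=a(g_2,g_1)$, and $u_{p,q}=u-pxa-qyb$ for $p,q\in[0,1]$.

By connectedness, some $z\in\Gamma_1$ has $\langle u,z\rangle=px$, and then $\langle u_{p,q},z\rangle=O(\eta r)$. Likewise, $\langle u_{p,q},z\rangle=O(\eta r)$ for some $z\in\Gamma_2$. We claim that
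$$\langle T(u_{p,q}+h)-Tu_{p,q},g_i\rangle=O(\eta r)\qquad\text{if } h\perp g_i,\ \|h\|=O(r). \tag{8}$$
For the point $z\in\Gamma_i$ just found, both $u_{p,q}$ and $u_{p,q}+h$ have inner product $O(\eta r)$ with $z$. By (7), so do their images under $T$. Replacing $z$ by $g_i$ changes the inner product with the difference of the images by at most $\eta\|h\|$. This proves (8).

Computing $\Phi(u+v+w)-\Phi(u+v)-\Phi(u+w)+\Phi(u)$ in two ways gives
$$\int_0^1\langle T(u+pv+w)-T(u+pv),v\rangle\,dp=\int_0^1\langle T(u+v+qw)-T(u+qw),w\rangle\,dq. \tag{9}$$
Let $\alpha=\langle Tu_{1,0}-Tu,g_1\rangle$ and $\beta=\langle Tu_{0,1}-Tu,g_2\rangle$. By (8),
$$\langle Tu_{p,1}-Tu_{p,0},g_1\rangle=O(\eta r),\qquad \langle Tu_{p,1}-Tu_{p,0},g_2\rangle=\beta+O(\eta r).$$
For $v=-xa$ and $w=-yb$, the left side of (9) is therefore $\rho x\beta/(1-\rho^2)+O(\eta r^2)$. By symmetry, the right side is $\rho y\alpha/(1-\rho^2)+O(\eta r^2)$. Hence $x\beta=y\alpha+O(\eta r^2)$.

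Since $\langle u_{0,1},g_2'\rangle=O(\eta r)$, inequality (7) gives
$$\beta=\langle Tu_{0,1}-Tu,g_2'\rangle+O(\eta r)=-\lambda y+O(\eta r).$$
Thus $\alpha=-\lambda x+O(\eta r)$. The vector $D=Tu_{1,0}-Tu$ is orthogonal to $g_2$ by (7), so its projection onto $\operatorname{span}\{g_1,g_2\}$ is $\alpha a$.

Finally, apply (9) with $v=-xa$ and any $w\perp g_1,g_2$ of norm $\sqrt\eta\,r$. The left side is $O(\eta r^2)$ by (8). The right side is $\langle D,w\rangle+O(\|w\|^2)$. So the remaining component of $D$ has norm $O(\sqrt\eta\,r)$. ∎

### 4.2. Proof of the Theorem

We begin with some choices that do not depend on $K$. By hypothesis, $\gamma(U)$ spans an infinite-dimensional space for every ball $U\subset\Omega$.

Fix $\omega_0\in\Omega$ and put $g=\gamma(\omega_0)$. Choose $\omega_n\to\omega_0$, in a ball contained in $\Omega$, with $g^{(n)}=\gamma(\omega_n)\ne\pm g$. The image $\Lambda_n$ of the segment $[\omega_0,\omega_n]$ is connected, and its diameter tends to zero. Put
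$$\sigma_n=\|P_gg^{(n)}\|\to0,\qquad \tau_n=P_gg^{(n)}/\sigma_n.$$
After passing to a subsequence, $\tau_n$ converges weakly to some $\tau\perp g$.

Choose $z_0=\gamma(\omega_*)\notin\operatorname{span}\{g,\tau\}$ with $\langle z_0,g\rangle>0$. Fix $\kappa>0$ with $2\kappa\le\langle z_0,g\rangle\le1-2\kappa$, and put $M=\kappa^{-1/2}$.

Let $Q$ be the orthogonal projection onto $\{g,z_0\}^\perp$. Then $\|Q\tau_n\|^2\to1-\|\tau-Q\tau\|^2$. This limit is positive, since otherwise $\tau$ would be a unit vector in $\operatorname{span}\{g,z_0\}$ orthogonal to $g$, contrary to the choice of $z_0$. After discarding finitely many terms, the vectors $v_n=Q\tau_n/\|Q\tau_n\|^2$ satisfy, for some $B\ge1$,
$$v_n\perp g,z_0,\qquad \langle v_n,\tau_n\rangle=1,\qquad \|v_n\|\le B.$$

Let $\Gamma=\gamma(U)$, where $U$ is a ball about $\omega_*$ so small that $\operatorname{diam}\Gamma\le\min\{\kappa,1/(16MB)\}$. Write $a(z)=a(z,g)$. For $z,z'\in\Gamma$,
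$$\kappa\le\langle z,g\rangle\le1-\kappa,\qquad \|a(z)\|\le M,\qquad \tfrac12\le\langle a(z),z'\rangle\le\tfrac32. \tag{10}$$
Moreover, $a$ is Lipschitz on $\Gamma$, with a constant depending only on $\kappa$.

If $u\perp g$ and $\langle u,\tau_n\rangle\ne0$, then $Tu\perp g$, and we may define
$$\lambda_n(u)=\frac{\langle Tu,\tau_n\rangle}{\langle u,\tau_n\rangle}=\frac{\langle Tu,g^{(n)}\rangle}{\langle u,g^{(n)}\rangle}\in[-1,1].$$
For $c>0$, let $E_n(c)$ be the set of $u\perp g,z_0$ with
$$c\le\langle u,\tau_n\rangle\le3c,\qquad \sup_{z\in\Gamma}|\langle u,z\rangle|\le\frac c{4M}.$$

**LEMMA 4.2.** *For fixed $c>0$ and $z\in\operatorname{span}\Gamma$,*
$$\lim_{n\to\infty}\ \sup_{u\in E_n(c)}|\langle Tu-\lambda_n(u)u,z\rangle|=0.$$

*Proof.* By linearity we may take $z\in\Gamma$. Fix a path $\zeta:[0,1]\to\Gamma$ from $z_0$ to $z$. Let $u\in E_n(c)$, and choose $\varsigma=\pm1$ with $\varsigma\langle u,z\rangle\ge0$. We construct vectors $u_j$ and times $s_j$ with $u_j\perp g,\zeta(s_j)$, starting from $u_0=u$ and $s_0=0$.

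Put $r_j=\langle u_j,g^{(n)}\rangle=\sigma_n\langle u_j,\tau_n\rangle$. If $\varsigma\langle u_j,z\rangle\le2r_j$, stop. Otherwise choose $s_{j+1}\in(s_j,1)$ with $\langle u_j,\zeta(s_{j+1})\rangle=\varsigma r_j$, and set
$$u_{j+1}=u_j-\varsigma r_j\,a(\zeta(s_{j+1})).$$
As long as the $r_j$ are positive, (10) shows that $\varsigma\langle u_j,z\rangle$ stays nonnegative and decreases by at least $r_j/2$ at each step. By induction on $j$,
$$\sum_{i<j}r_i\le\frac c{2M},\qquad \sum_{i<j}\|u_{i+1}-u_i\|\le\frac c2,\qquad \frac c2\le\langle u_j,\tau_n\rangle\le4c. \tag{11}$$
In particular $c\sigma_n/2\le r_j\le4c\sigma_n$. The construction therefore stops at some $J$, and $|\langle u_J,z\rangle|\le8c\sigma_n$.

Write $\ell_j=\lambda_n(u_j)$ and
$$\xi_j=Tu_{j+1}-Tu_j-\ell_j(u_{j+1}-u_j).$$
Fix $0<\eta\le1$, and take $n$ so large that $\operatorname{diam}\Lambda_n\le\eta$. By uniform continuity, at most $N(\eta)$ of the sets $\zeta([s_j,s_{j+1}])$ have diameter greater than $\eta$, where $N(\eta)$ does not depend on $n$ or $u$. For these indices we use $\|\xi_j\|\le2Mr_j\le8Mc\sigma_n$.

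For the other indices, apply Lemma 4.1 with $\Gamma_1=\zeta([s_j,s_{j+1}])$, $\Gamma_2=\Lambda_n$ and
$$(g_1,g_1',g_2,g_2')=(\zeta(s_j),\zeta(s_{j+1}),g,g^{(n)}).$$
Together with the Lipschitz continuity of $a$, it gives $\|\xi_j\|\le C'\sqrt\eta\,r_j$, where $C'$ depends only on $\kappa$. Hence
$$\sum_j\|\xi_j\|\le C'\sqrt\eta\,c+8McN(\eta)\sigma_n.$$
Since $\eta$ is arbitrary, $\sum_j\|\xi_j\|\le\delta_n$ for a sequence $\delta_n\to0$ independent of $u$.

The definition of $\ell_j$ gives the identity
$$\langle\xi_j,\tau_n\rangle=(\ell_{j+1}-\ell_j)\langle u_{j+1},\tau_n\rangle.$$
By (11), $|\ell_j-\ell_0|\le2\delta_n/c$ for all $j$. The vectors $w_j=Tu_j-\ell_0u_j$ satisfy
$$w_{j+1}-w_j=\xi_j+(\ell_j-\ell_0)(u_{j+1}-u_j),$$
so $\|w_J-w_0\|\le2\delta_n$, again by (11). Finally, (7) gives $|\langle w_J,z\rangle|\le2|\langle u_J,z\rangle|\le16c\sigma_n$. Thus $|\langle w_0,z\rangle|\le2\delta_n+16c\sigma_n$. ∎

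*Proof of Theorem 4.1.* Let $h,h'\in\operatorname{span}\Gamma$ be orthonormal and orthogonal to $g,z_0,\tau$. Put
$$c=8M(\|h\|_{\mathcal D}+\|h'\|_{\mathcal D}),\qquad h_\theta=h\cos\theta+h'\sin\theta,\qquad u_{n,\theta}=h_\theta+2cv_n.$$
Uniformly in $\theta$, we have $\langle u_{n,\theta},\tau_n\rangle\to2c$. For $z\in\Gamma$,
$$|\langle u_{n,\theta},z\rangle|\le\frac c{8M}+2cB\|z-z_0\|\le\frac c{4M}.$$
So $u_{n,\theta}\in E_n(c)$ for all $\theta$ once $n$ is large.

The derivative $\dot h_\theta$ is orthogonal to $h_\theta$. Lemma 4.2, applied to $h$ and $h'$, gives
$$\frac d{d\theta}\Phi(u_{n,\theta})=\langle Tu_{n,\theta},\dot h_\theta\rangle=2c\,\lambda_n(u_{n,\theta})\langle v_n,\dot h_\theta\rangle+o(1).$$
Also $\langle v_n,\dot h_\theta\rangle=\langle\tau_n,\dot h_\theta\rangle/\|Q\tau_n\|^2\to0$. Both limits are uniform in $\theta$. Integrating over $[0,\pi/2]$, we obtain
$$\operatorname{dist}(h+2cv_n,K)-\operatorname{dist}(h'+2cv_n,K)\to0.$$
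Since $\|v_n\|\le B$ and $K$ was an arbitrary solid set,
$$\Delta(h,h')\le4cB=32MB\,(\|h\|_{\mathcal D}+\|h'\|_{\mathcal D}). \tag{12}$$

It remains to choose the vectors. By hypothesis, $E=\operatorname{span}\Gamma$ contains unit vectors $w_k$ with $\|w_k\|_{\mathcal D}\to0$. They are weakly null, because $\mathcal D$ has dense span. For a finite set $Y\subset\mathcal H$, write $E=(E\cap Y^\perp)\oplus E'$. The map $w\mapsto(\langle w,y\rangle)_{y\in Y}$ is injective on the finite-dimensional space $E'$, so the $E'$-components of the $w_k$ tend to zero. Hence $\mathcal D$ is not norming on $E\cap Y^\perp$.

We can therefore choose inductively an orthonormal sequence $h_k\in E$, orthogonal to $g,z_0,\tau$, with $\|h_k\|_{\mathcal D}\to0$. It is $\Delta$-Cauchy by (12), and Theorem 3.1 completes the proof. ∎

### 4.3. Consequences

**COROLLARY 4.1.** *Let $\Omega\subset\mathbb R^d$ be open and connected, and let $\mathcal D=\gamma(\Omega)$, where $\gamma$ is continuous and $\langle f,\gamma(\cdot)\rangle$ is real analytic for every $f\in\mathcal H$. For any error sequence, $\mathcal D$ is $\varepsilon$-admissible if and only if it is norming on $\mathcal H$.*

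*Proof.* A vector orthogonal to $\gamma(U)$, for some ball $U$, is orthogonal to $\mathcal D$ by analyticity. So $\operatorname{span}\gamma(U)$ is dense, and Theorem 4.1 applies unless $\mathcal D$ is norming on $\mathcal H$. The converse follows from (3). ∎

Combining Theorem 4.1 with Lemma 2.4 gives a version without analyticity.

**COROLLARY 4.2.** *Let $\mathcal D$ be proper, for instance compact. If $\mathcal D$ contains a continuous curve every subarc of which spans an infinite-dimensional space, then it is not $\varepsilon$-admissible for any error sequence.*

Here a subarc means the image of a nondegenerate parameter interval.

**EXAMPLE 4.1.** Let $\psi$ be any unit vector in the real space $L^2(\mathbb R)$. Consider the continuous wavelet dictionary
$$\{s^{-1/2}\psi((\cdot-b)/s):\ s>0,\ b\in\mathbb R\}$$
in its closed span. The coefficients of a fixed $f$ tend to zero as $(s,b)$ leaves the compact subsets of $(0,\infty)\times\mathbb R$. This is clear when $f$ and $\psi$ are continuous and compactly supported, and follows in general by approximation. So the dictionary is proper.

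The translates of $\psi$ form a continuous curve. They are linearly independent, since a nonzero exponential polynomial vanishes only on a null set. By Corollary 4.2, the WGA has a divergent realization with $\sum t_m^2=\infty$. The same argument applies to the dictionary of translates alone.

## 5. CONCLUSION

Condition (2) guarantees convergence of the AWGA exactly for the dictionaries whose components are norming or of root type (Theorem 2.1). Restricting the errors by $\limsup\varepsilon_m<1$ gives a strictly larger class, which is the same as for the exact WGA (Theorem 3.1). For dictionaries containing a weakly null sequence, and in particular for frames in infinite dimensions, $\varepsilon$-admissibility depends on the error sequence only through whether $\limsup\varepsilon_m=1$.

Two questions remain. For dictionaries with no weakly null sequence and errors with $\liminf\varepsilon_m<\limsup\varepsilon_m=1$, we know only that the $\varepsilon$-admissible class lies between the two classes above. Also, our description of the larger class is a geometric criterion rather than a list. For analytic families it reduces to the norming property (Corollary 4.1), and it would be interesting to know whether this is true for every path-connected dictionary.

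## REFERENCES

BC17. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition. Springer, 2017.

BK20. P. A. Borodin and E. Kopecká. Alternating projections, remotest projections, and greedy approximation. *J. Approx. Theory*, 260:105486, 2020.

CM69. D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

Cox34. H. S. M. Coxeter. Discrete groups generated by reflections. *Ann. of Math.*, 35(3):588–621, 1934.

EP77. M. L. Eaton and M. D. Perlman. Generating $O(n)$ with reflections. *Pacific J. Math.*, 73(1):73–80, 1977.

GL05. V. V. Galatenko and E. D. Livshits. Generalized approximate weak greedy algorithms. *Mat. Zametki*, 78(2):186–201, 2005.

GN01. R. Gribonval and M. Nielsen. Approximate weak greedy algorithms. *Adv. Comput. Math.*, 14(4):361–378, 2001.

GT19. C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

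Hum90. J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

Jo87. L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15:880–882, 1987.

KM14. E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.

LN04. O. Loos and E. Neher. Locally finite root systems. *Mem. Amer. Math. Soc.*, 171(811), 2004.

LT01. E. D. Livshits and V. N. Temlyakov. On convergence of weak greedy algorithms. *Tr. Mat. Inst. Steklova*, 232:236–247, 2001.

MZ93. S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41(12):3397–3415, 1993.

Nov26. M. Novikov. A closed-form convergence criterion for the weak greedy algorithm. arXiv:2606.14467, 2026.

Or22. A. S. Orlova. Convergence of a weak greedy algorithm when one vector is added to the orthogonal dictionary. *Vestnik Moskov. Univ. Ser. 1. Mat. Mekh.*, (5):17–25, 2022.

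Pa12. A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

ST26. A. S. Spivak and V. N. Temlyakov. On weak greedy algorithms. arXiv:2604.26064, 2026.

Tem00. V. N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.*, 12:213–227, 2000.

Tem02. V. N. Temlyakov. A criterion for convergence of weak greedy algorithms. *Adv. Comput. Math.*, 17:269–280, 2002.
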